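# The exact regularity in the Hurst parameter of the stationary law of SDEs with additive fractional noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the stationary law of a contractive stochastic differential equation with additive fractional noise is analytic in the Hurst parameter $H$, as it is for the fractional Ornstein-Uhlenbeck process. We prove that this law is infinitely differentiable in total variation as soon as the drift is Lipschitz. For analytic drifts, its $n$-th derivative is at most $n!(C\log n)^n$, so it is quasi-analytic. The logarithm cannot be removed: it is attained by an arbitrarily small trigonometric perturbation of the Ornstein-Uhlenbeck process, and by every superlinear drift in our class. Hence the expansion in powers of $H-\frac12$ may diverge, and yet it determines the law for all $H$. As an application, we show that for analytic models the weak identifiability assumption of Haress and Richard implies their strong one at almost every parameter, and a Hölder version of it at every parameter.

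## 1 Introduction

Let $B$ be a $d$-dimensional fractional Brownian motion (fBm) with Hurst parameter $H\in(0,1)$, and let $\bar Y$ be the stationary solution of
$$dY_t=b_\xi(Y_t)\,dt+\sigma\,dB_t, \tag{1.1}$$
where $b_\xi$ is contractive and $\sigma$ is invertible. Write $\theta=(\xi,\sigma,H)$, and let $\mu_\theta$ be the law of $(\bar Y_0,\bar Y_h,\dots,\bar Y_{qh})$. Haress and Richard [11], extending [18], estimate $\theta$ by inverting the map $\theta\mapsto\mu_\theta$. They prove that this map is continuous. They assume that it is injective to obtain consistency, and they assume a quantitative form of injectivity to obtain a rate.

These assumptions are checked in [11] for the fractional Ornstein-Uhlenbeck (OU) process and its small perturbations, by differentiating explicit formulas such as the variance $\sigma^2H\Gamma(2H)\xi^{-2H}$. The formulas are analytic in $H$. This suggests a question which we have not seen raised: *is $\mu_\theta$ analytic in $H$ when the drift is nonlinear?* If it were, Łojasiewicz's inequality would make injectivity quantitative at no cost.

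Known results on the dependence in $H$ of nonlinear models are of low order. Continuity in law is proved in [13, 5], and Lipschitz estimates at $H=\frac12$ in [20]. The Mandelbrot-Van Ness fBm is itself smooth in $H$ [14], and Lipschitz continuity and differentiability of solutions of SDEs are studied in [15]. In long time, the closest work is [12], where solutions of (1.1) and their ergodic means are shown to be Hölder continuous in $H$. There are two obstacles to going further. Each pathwise derivative in $H$ uses a derivative of the drift. Moreover, the laws of $B$ for different $H$ are mutually singular, so there is no likelihood ratio to differentiate.

We show that the answer is negative, but only by a logarithm. For analytic drifts,
$$\|\partial_H^n\mu_\theta\|_{TV}\le n!\,(C\log n)^n,\qquad n\ge2,$$
and this bound is optimal within the assumptions of [11]. It defines Denjoy's quasi-analytic class, in which unique continuation and Łojasiewicz's inequality still hold. Formal expansions in $H-\frac12$ are used in physics for other functionals of the fBm [23]. For stationary laws, such an expansion determines the answer but can have radius of convergence zero. We also show that $\mu_\theta$ is infinitely differentiable in $H$ when the drift is merely Lipschitz.

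The upper bounds come from holomorphic approximations on shrinking domains, a classical way to describe such classes (see [7]). For analytic drifts, we split the noise by projecting it onto a convex set. The bounded part is continued to complex $H$ path by path, and the remainder is handled by a nonlinear change of Gaussian variables as in [19]. For Lipschitz drifts, we expand in the drift and integrate by parts, in the spirit of [4, 1]. We then deform the time variables so that the variances of the increments stay almost real.

**Organisation of the paper.** Section 2 contains the assumptions and the results. Quasi-analyticity is proved in Section 3, its optimality in Section 4, and smoothness for Lipschitz drifts in Section 5. Section 6 deals with identifiability. A tail estimate is proved in Appendix A.

## 2 Framework and results

### 2.1 Notation and assumptions

**Notations.** The fBm is two-sided, with independent coordinates of variance $|t|^{2H}$. We fix $h>0$ and $q\ge0$, and set $\bar d=d(q+1)$. The parameter ranges over $\mathcal O=\Xi\times GL_d(\mathbb R)\times(0,1)$, where $\Xi\subset\mathbb R^m$ is open. Known parameters, or a triangular $\sigma$, are covered by restricting to an affine subspace. The law of $\bar Y_0$ is denoted by $\nu_\theta$. The stationary law of the augmented process of [11] is a fixed linear image of $\mu_\theta$, so our upper bounds apply to it as well.

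We write $\|\mu\|_{TV}=\sup_{|f|\le1}|\mu(f)|$, $\langle z\rangle=1+|z|$ and $L(n)=\log(e+n)$. The product $u\cdot v$ is bilinear, also for complex vectors, and $\hat\mu$ is the characteristic function of $\mu$. The symbol $\partial^n$ stands for any partial derivative of order $n$ in $\theta$. The positive constants $C,c$ vary from line to line and are locally uniform in $\theta$.

A smooth map $g$ with values in a Banach space belongs to the *Denjoy class* $\mathcal Q$ if, on each compact set,
$$\|\partial^ng\|\le C^{n+1}\,n!\,L(n)^n\qquad\text{for all }n\ge 0.$$
The scalar functions in $\mathcal Q$ form an algebra which contains the analytic functions and is stable under differentiation. Since $\sum 1/(nL(n))=\infty$, the Denjoy-Carleman theorem shows that $\mathcal Q$ is quasi-analytic: on a connected open set, an element of $\mathcal Q$ is determined by its Taylor series at one point (see [2, Section 2]).

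**Assumptions.** In each assumption below, every point of $\Xi$ is required to have a complex neighbourhood $V$, and constants $\beta,K,\rho>0$, with the stated properties.

**(Lip)** For real $\xi\in V$ and $x,y\in\mathbb R^d$,
$$(b_\xi(x)-b_\xi(y))\cdot(x-y)\le-\beta|x-y|^2,\qquad |b_\xi(x)-b_\xi(y)|\le K|x-y|.$$
For each $x\in\mathbb R^d$, the map $\xi\mapsto b_\xi(x)$ is holomorphic on $V$ and bounded by $K\langle x\rangle$.

**(An$_r$)** Here $r\ge0$. The drift extends holomorphically to $V\times\{z\in\mathbb C^d:|\operatorname{Im}z|<\rho\}$, where $|\nabla b_\xi(z)|\le K\langle z\rangle^r$. For real $\xi,x,v$,
$$v\cdot\nabla b_\xi(x)v\le-\beta\langle x\rangle^r|v|^2 .$$
In addition, one of the following holds on the complex domain:

- (a) $r=0$, and $b_\xi(z)-A_\xi z$ is bounded for some matrix $A_\xi$ holomorphic in $\xi$;
- (b) $|\partial_\xi b_\xi(z)|\le K\langle z\rangle^r$. In this case we set $A_\xi=-\mathrm{Id}$.

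The two inequalities in (Lip) are those assumed in [11], and (An$_0$) implies (Lip). The conditions on the dependence in $\xi$ are void when the drift is known. For example, $-\xi_1x+\xi_2\sin x$ with $\xi_1>|\xi_2|$ satisfies (An$_0$), and $-\xi x-x^3$ with $\xi>0$ satisfies (An$_2$).

Under either assumption, (1.1) has a unique stationary solution $\bar Y$. It is the almost sure limit, as $t_0\to-\infty$, of the solution started at time $t_0$ from any point of size $O(|t_0|)$; see [8, 9].

### 2.2 Main results

**Theorem 2.1.** *Assume (An$_r$). Then $\theta\mapsto\mu_\theta$ belongs to $\mathcal Q$ for the total variation norm. For fixed $H$, it is real-analytic in $(\xi,\sigma)$.*

In particular, the derivatives in $H$ at the Brownian value $H=\frac12$ determine $\mu_\theta$ for all $H\in(0,1)$. In the next result, $\xi$ and $\sigma$ are fixed and we write $\nu_H$ for $\nu_\theta$.

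**Theorem 2.2.** *Assume one of the following:*

- *(i) $d=3$, $\sigma=\mathrm{Id}$ and $b(x)=-x+\lambda(0,\cos x_1,\sin x_1)$, with $0<\lambda\le1$;*
- *(ii) (An$_r$) holds with $r>0$.*

*Then for every $H_0\in(0,1)$ there are $c,C>0$ such that, for all large $n$,*
$$\sup_{H_0\le H\le H_0+C/\log n}\|\partial_H^n\nu_H\|_{TV}\ge n!\,(c\log n)^n .$$
*Moreover, there is $f\in\mathcal C_b^\infty(\mathbb R^d)$ such that the Taylor series of $H\mapsto\nu_H(f)$ has radius of convergence zero at every point of $(0,1)$.*

The drift in (i) satisfies (An$_0$) with $\beta=\frac12$, as well as the assumptions on the drift made in [11].

**Theorem 2.3.** *Assume (Lip). Then $\theta\mapsto\mu_\theta$ is infinitely differentiable in total variation. On each compact subset of $\mathcal O$, there are $C,s$ such that $\|\partial^n\mu_\theta\|_{TV}\le C^{n+1}(n!)^s$ for all $n$.*

We do not know whether quasi-analyticity holds under (Lip) alone.

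### 2.3 Application to identifiability

For $p>\bar d/2$, the distance $d_{CF}(\mu,\mu')$ used in [11] is, up to a constant, the norm of $\hat\mu-\hat\mu'$ in $L^2((1+|\chi|^2)^{-p}d\chi)$. Given a compact set $\Theta\subset\mathcal O$ and $\theta_0\in\Theta$, set $\Theta_0=\{\theta\in\Theta:\mu_\theta=\mu_{\theta_0}\}$. The weak assumption $\mathbf{I_w}$ of [11] is that $\Theta_0=\{\theta_0\}$. The strong assumption $\mathbf{I_s}$ is that, for some $\alpha\ge2$,
$$d_{CF}(\mu_\theta,\mu_{\theta_0})^\alpha\ge c\,|\theta-\theta_0|^2\qquad\text{for all }\theta\in\Theta .$$
Since $\mu_\theta$ is smooth in $\theta$, only $\alpha=2$ is possible when $\theta_0$ is not isolated in $\Theta$.

**Corollary 2.4.** *Assume (An$_r$), and let $\Theta\subset\mathcal O$ be compact and semi-algebraic.*

- *(i) For every $\theta_0\in\Theta$, there are $\alpha\in(0,2]$ and $c>0$ such that $d_{CF}(\mu_\theta,\mu_{\theta_0})^\alpha\ge c\operatorname{dist}(\theta,\Theta_0)^2$ on $\Theta$.*
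- *(ii) Suppose that $\Theta$ is a box and that $\mathbf{I_w}$ holds at each of its points. Then $\mathbf{I_s}$ holds with $\alpha=2$ for all $\theta_0$ outside a closed Lebesgue-null set. This set is finite if only one parameter is unknown.*
- *(iii) There is a finite $q$ such that, for $\theta,\theta'\in\Theta$, the equality $\mu_\theta=\mu_{\theta'}$ implies that the whole sequence $(\bar Y_{kh})_{k\ge0}$ has the same law under $\theta$ and $\theta'$.*

**Remark 2.5.** Let $r=0$. Let $\pi_n$ be the empirical measure of $n$ observed windows, and let $\hat\theta_n$ minimise $d_{CF}(\pi_n,\mu_\theta)$ over $\Theta$. The proof of [11, Lemma 3.5] does not use identifiability. For $p>1+\bar d/2$, it gives $\mathbb E\,d_{CF}(\pi_n,\mu_{\theta_0})^2\le Cn^{-2(1-\bar H)}$, where $\bar H=\frac12\vee\max_\Theta H$. Since $d_{CF}(\mu_{\hat\theta_n},\mu_{\theta_0})\le2d_{CF}(\pi_n,\mu_{\theta_0})$, part (i) yields
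$$\mathbb E\operatorname{dist}(\hat\theta_n,\Theta_0)^2\le Cn^{-\alpha(1-\bar H)}$$
without any identifiability assumption.

Exceptional points do occur in (ii). Take the fractional OU process with $q=0$ and $\xi=\sigma=1$, and let $\Theta$ be an interval whose left endpoint is the minimiser of $H\mapsto H\Gamma(2H)$.

In [11], $\mathbf{I_s}$ is verified for small perturbations of the OU process with one unknown parameter. For three unknown parameters, the OU case was examined numerically in [10]. The next result is local, but it covers three parameters, every step $h$, and perturbations that need not be small.

**Proposition 2.6.** *Let $d=1$, $q=2$ and $b_\xi(x)=-\xi x+g(x)$, where $g:\mathbb R\to\mathbb R$ has a bounded holomorphic extension to a strip. For almost every $\theta_0\in(\sup_{\mathbb R} g',\infty)\times(0,\infty)\times(0,1)$, assumption $\mathbf{I_s}$ holds with $\alpha=2$ on a neighbourhood $\Theta$ of $\theta_0$.*

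## 3 Quasi-analyticity of the stationary law

### 3.1 From holomorphic approximations to bounds on derivatives

**Lemma 3.1.** *Let $g$ be a function on $\mathcal O$ with $|g|\le1$, and let $W\subset\mathcal O$ be open. Let $\varepsilon_k>0$ be non-increasing and $\Lambda_k\ge1$ be non-decreasing, and assume that $\delta_k=\varepsilon_k/\Lambda_k$ decays at most polynomially. Suppose that for all $\theta_0\in W$ and $k\ge1$, there is a function $g_k$, holomorphic on the complex ball $|\theta-\theta_0|<\varepsilon_k$, such that*
$$|g_k|\le e^{k\Lambda_k}\ \text{ on this ball},\qquad|g-g_k|\le Ce^{-k}\ \text{ at its real points}.$$
*Then $g$ is smooth on $W$, and $|\partial^ng|\le M_n:=C^{n+1}n!\sum_ke^{-k/2}\delta_k^{-n}$.*

*Proof.* Set $\varphi_k=g_k-g_{k-1}$, with $g_0=0$. Then $|\varphi_k|\le2e^{k\Lambda_k}$ on the ball, and $|\varphi_k|\le Ce^{-k}$ at its real points.

Let $\theta=x+iy$ satisfy $|\theta-\theta_0|\le c\delta_k$ and $y\neq0$. Apply the two-constants theorem to $\zeta\mapsto\varphi_k(x+\zeta y/|y|)$ on the upper half-disc of radius $\varepsilon_k/2$. Seen from $i|y|$, the arc has harmonic measure at most $C|y|/\varepsilon_k\le1/(4\Lambda_k)$. Hence $|\varphi_k(\theta)|\le Ce^{-k/2}$. Summing Cauchy's estimates for $\varphi_1,\dots,\varphi_k$ gives $|\partial^ng_k|\le M_n$ for $|\theta-\theta_0|\le c\delta_k/2$.

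Now take a difference quotient of $g$ at $\theta_0$, of order $n$ and with small step $t$, and choose $k=\lceil\log^2t\rceil$. Its nodes lie in the last ball. It is therefore bounded by $M_n+C2^nt^{-n}e^{-k}=M_n+o(1)$ as $t\to0$, uniformly in $\theta_0$. Thus $g$ is locally Lipschitz, and its distributional derivatives of order $n$ are bounded by $M_n$ for every $n$. ∎

We shall apply the lemma to $g(\theta)=\mu_\theta(f)$, with constants that are uniform over $|f|\le1$. Taylor's formula then gives smoothness in total variation, with the same bounds.

### 3.2 A complex change of variables for Gaussian measures

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^M$. Let $\mathcal K$ be a closed symmetric convex set with $\gamma(\mathcal K/2)\ge e^{-a}$, and let $\Pi$ be the Euclidean projection onto $\mathcal K$. Set
$$R(x)=x-\Pi x,\qquad D(x)=\operatorname{dist}(x,\mathcal K/2),\qquad G=\{D^2\le10a\}.$$
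The map $R$ is $1$-Lipschitz and is the gradient of the convex function $\frac12\operatorname{dist}(\cdot,\mathcal K)^2$. So $\nabla R$ is symmetric and $0\le\nabla R\le\mathrm{Id}$ almost everywhere. For a complex matrix $S$, define
$$w_S=\exp\big(x\cdot SR-\tfrac12SR\cdot SR\big)\det(\mathrm{Id}-S\nabla R).$$
The bounds in the next lemma do not depend on $M$.

**Lemma 3.2.** *If $\|S\|\le\frac1{10}$, then $\int_G|w_S|\,d\gamma\le e^{15a}$. If in addition $S$ is real, then for every bounded measurable $F$,*
$$\Big|\int F\,d\gamma-\int_GF(x-SR(x))\,w_S(x)\,\gamma(dx)\Big|\le e^{-a}\|F\|_\infty .$$

*Proof.* Suppose that $S$ is real with $\|S\|<1$, or that $S=-\mathrm{Id}$. Then $\Psi(x)=x-SR(x)$ is a bi-Lipschitz bijection; in the second case it equals $2x-\Pi x$. By the change of variables formula, $\Psi$ maps $w_S\gamma$ to $\gamma$. In particular $\int w_S\,d\gamma=1$.

We have $|R|\le D$. So $D\circ\Psi\ge\frac9{10}D$ when $S$ is real and $\|S\|\le\frac1{10}$. The concentration inequality $\int e^{D^2/4}d\gamma\le1/\gamma(\mathcal K/2)$ of [16] then gives
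$$\int_{G^c}w_S\,d\gamma\le\gamma(D^2\ge8a)\le e^{-a}.$$
This proves the second claim.

For the first claim, let $y\in\mathcal K/2$. The projection satisfies $(2y-\Pi x)\cdot R\le0$, so $2y\cdot R\le x\cdot R$, that is, $x\cdot R\le2(x-y)\cdot R$. Optimising in $y$ gives $x\cdot R\le2D^2$.

Set $\tau=\operatorname{tr}\nabla R$ and $S'=2\operatorname{Re}S$. The moduli of the eigenvalues of $S\nabla R$ sum to at most $\|S\|\tau$, and likewise for $S'$. Hence
$$|\det(\mathrm{Id}-S\nabla R)|^2\le e^{\tau/5},\qquad\det(\mathrm{Id}-S'\nabla R)\ge e^{-2\tau/5},\qquad\det(\mathrm{Id}+\nabla R)\ge2^\tau .$$
Since $\log2>3/5$, it follows that
$$|w_S|^2\le w_{S'}\,w_{-\mathrm{Id}}\;e^{x\cdot R+|R|^2}\le w_{S'}\,w_{-\mathrm{Id}}\;e^{3D^2}.$$
The Cauchy-Schwarz inequality on $G$ concludes the proof. ∎

### 3.3 Complex perturbations of the equation

For the rest of Section 3, we assume (An$_r$).

**Lemma 3.3.** *Let $\xi_0\in\Xi$. There is $\eta_0>0$ such that the following holds for $\eta\le\eta_0$ and on any interval $[t_0,t_1]$. Let $y$ be a real continuous path, let $v,p$ be complex continuous paths with $|v|\le\eta$ and $|p|\le\eta\langle y\rangle^r$, and let $\xi\in\mathbb C^m$ satisfy $|\xi-\xi_0|\le\eta$. Then the solution of*
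$$e'=b_\xi(y+v+e)-b_\xi(y)+p,\qquad e_{t_0}=0,$$
*exists on $[t_0,t_1]$. It satisfies $|e|\le C\eta$ and $\frac d{dt}|e|\le C\langle y\rangle^r|v|+|p|$ almost everywhere.*

*Proof.* For small complex $w$, Cauchy's estimates give
$$b_\xi(y+w)-b_\xi(y)=\big[\nabla b_{\xi_0}(y)+O\big(\langle y\rangle^r(|w|+\eta)\big)\big]w .$$
So, as long as $|v+e|$ stays below a fixed small constant,
$$\tfrac d{dt}|e|\le\langle y\rangle^r\big(-\tfrac\beta2|e|+C|v|\big)+|p| .$$
This forces $|e|\le C\eta$, and the constant is never reached if $\eta_0$ is small. ∎

By standard ODE theory, $e$ is holomorphic in any parameter on which $\xi,v,p$ depend holomorphically.

**Lemma 3.4.** *For all $\chi\in\mathbb R^{\bar d}$, we have $|\hat\mu_\theta(\chi)|\le Ce^{-c|\chi|}$.*

*Proof.* Let $\chi=(\chi_0,\dots,\chi_q)$ with $|\chi|\ge1$. Define $\ell$ by $\ell^{2+2rH}=|\chi|$, and set $\delta=c_1\ell^{-r}$ with $c_1\le1\wedge\frac h2$. Take a smooth function $\phi$ supported in $[-1,1]$, with $0\le\phi\le1=\phi(0)$, and set
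$$v_t=\sum_{j=0}^q\phi\Big(\frac{t-jh}\delta\Big)\frac{\chi_j}{|\chi|}.$$
By scaling, the squared Cameron-Martin norm $s^2$ of $\sigma^{-1}(v-v_0)$ is at most $C\delta^{-2H}$.

For real $\lambda$, adding $\lambda(v-v_0)$ to $\sigma B$ turns $\bar Y$ into $\bar Y+\lambda v+e^\lambda$. Here $e^\lambda$ is given by Lemma 3.3, with $t_0=-1$, $y=\bar Y$, $p=0$ and the path $\lambda v$. The Cameron-Martin formula gives
$$\hat\mu_\theta(\chi)=\mathbb E\exp\Big(i\sum_j\chi_j\cdot(\bar Y+\lambda v+e^\lambda)_{jh}-\lambda N-\tfrac12\lambda^2s^2\Big),$$
where $N$ is a real Gaussian variable. The right-hand side is holomorphic for $|\lambda|<\eta_0$, so we may take $\lambda=i\eta$.

On the event $\{\sup_{[-1,qh]}|\bar Y|\le\ell\}$, Lemma 3.3 gives $|e^\lambda|\le C\eta\ell^r\delta=Cc_1\eta$. Fix $c_1$ so small that $|\sum_j\chi_j\cdot e^\lambda_{jh}|\le\eta|\chi|/2$ on this event. Outside the event we still have $|e^\lambda|\le C\eta$, and the probability is at most $Ce^{-c|\chi|}$ by Lemma A.1. Since $s^2\le C|\chi|$,
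$$|\hat\mu_\theta(\chi)|\le e^{C\eta^2|\chi|}\big(e^{-\eta|\chi|/2}+Ce^{C\eta|\chi|-c|\chi|}\big).$$
It remains to choose $\eta$ small. ∎

### 3.4 Proof of Theorem 2.1

Fix a measurable $f$ with $|f|\le1$, a point $\theta_0=(\xi_0,\sigma_0,H_0)$ and $k\ge1$. We construct the function $g_k$ of Lemma 3.1 for $g(\theta)=\mu_\theta(f)$.

**Step 1: an entire test function.** Set
$$F(z)=(2\pi)^{-\bar d}\int_{|\chi|\le C_1k}\int_{|x|\le k}e^{i\chi\cdot(z-x)}f(x)\,dx\,d\chi .$$
For $C_1$ large, Fourier inversion and Lemmas 3.4 and A.1 give $|\mu_\theta(f)-\mu_\theta(F)|\le Ce^{-k}$. Moreover,
$$|F(z)|+|\nabla F(z)|\le Ck^{2\bar d+1}e^{C_1k|\operatorname{Im}z|}. \tag{3.1}$$
For a path $y$, we write $F(y)$ for $F(y_0,y_h,\dots,y_{qh})$.

**Step 2: a finite horizon.** Let $T=2k/\beta$ and $I=[-T,qh]$. For a path $u$ on $I$, define $y^\xi[u]=u+z$, where
$$z'=b_\xi(u+z)-A_\xi u,\qquad z_{-T}=0 .$$
For real $\xi$, the matrix $A_\xi$ is real and satisfies $x\cdot A_\xi x\le-c|x|^2$. In case (a), this follows from $A_\xi x=\lim_{s\to\infty}b_\xi(sx)/s$.

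Let $\bar U^\theta$ be the stationary solution of $dU=A_\xi U\,dt+\sigma\,dB$. Then $y^\xi[\bar U^\theta]$ solves (1.1) on $I$. By contraction and (3.1),
$$\big|\mu_\theta(F)-\mathbb EF(y^\xi[\bar U^\theta])\big|\le Ce^{-k}. \tag{3.2}$$

**Step 3: finitely many Gaussian variables.** The spectral density of $\bar U^\theta$ is $a_\theta a_\theta^*$ (see [3] for the scalar case), where
$$a_\theta(\omega)=c_H|\omega|^{\frac12-H}(i\omega-A_\xi)^{-1}\sigma,\qquad c_H^2=\frac{\Gamma(2H+1)\sin(\pi H)}{2\pi}.$$
There are $\kappa\in(0,\frac12)$ and a complex ball $P$ centred at $\theta_0$, both independent of $k$, with the following property. On the concentric ball $2P$ of double radius, $a_\theta$ is holomorphic in $\theta$ and
$$|a_\theta(\omega)|^2\le C\min(|\omega|^{\kappa-1},|\omega|^{-\kappa-1}). \tag{3.3}$$

Let $J\ge1$ and $\omega_j=j/\sqrt J$. For $x=(x_j,x_j')_{1\le j\le J}\in\mathbb R^{2dJ}$, set $\zeta_{\pm j}=(x_j\pm ix_j')/\sqrt2$. This extends to a unitary change of coordinates of $\mathbb C^{2dJ}$. Define the linear map
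$$U^\theta_t(x)=J^{-1/4}\sum_{1\le|j|\le J}e^{i\omega_jt}a_\theta(\omega_j)\zeta_j ,$$
which is real when $\theta$ and $x$ are real.

We compare sums with integrals, using the decreasing majorant (3.3). Under $\gamma$, and uniformly in $J$ and $\theta\in2P$, this gives
$$\mathbb E|U^\theta_t|^2\le C,\qquad\mathbb E|U_t^\theta-U_s^\theta|^2\le C|t-s|^{\kappa/2}.$$
For real $\theta$, the covariances of $U^\theta$ are Riemann sums for those of $\bar U^\theta$. Hence $U^\theta\to\bar U^\theta$ in law in $\mathcal C(I)$ as $J\to\infty$.

By Dudley's bound in $t$ and the mean value inequality in $\theta$, there is a constant $C_0$ such that $\mathbb E\sup_{\theta\in P,\,t\in[s,s+1]}|U^\theta_t|\le C_0/2$ for all $s$ and $J$. Let
$$\mathcal K=\{x:|U^\theta_t(x)|\le2C_0\text{ for all }t\in I,\ \theta\in P\}.$$
Then $\mathcal K/2$ is an intersection of $\lceil T+qh\rceil$ symmetric convex sets, each of measure at least $\frac12$. The Gaussian correlation inequality [22] states that $\gamma(A\cap A')\ge\gamma(A)\gamma(A')$ for such sets. So $\gamma(\mathcal K/2)\ge e^{-a}$ with $a=Ck\ge2k$. We now use the notation of Section 3.2 for this set.

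**Step 4: the deformation.** Call the index $j$ *central* if $(2k)^{-1/\kappa}\le|\omega_j|\le(2k)^{1/\kappa}$. Let $S(\theta)$ multiply $\zeta_j$ by $\mathrm{Id}-a_\theta(\omega_j)^{-1}a_{\theta_0}(\omega_j)$ when $j$ is central, and by $0$ otherwise. In the coordinates $x$, this matrix is real for real $\theta$. Since
$$a_\theta(\omega)^{-1}a_{\theta_0}(\omega)=\frac{c_{H_0}}{c_H}|\omega|^{H-H_0}\,\sigma^{-1}(i\omega-A_\xi)(i\omega-A_{\xi_0})^{-1}\sigma_0 ,$$
we have
$$\|S(\theta)\|\le\tfrac1{10}\qquad\text{for }|\theta-\theta_0|<\varepsilon_k:=c/L(k). \tag{3.4}$$
This is the only place where the logarithm enters.

Let $R^{\rm out}(x)$ be the non-central part of $R(x)$. The definition of $S(\theta)$ gives
$$U^\theta(x-S(\theta)R(x))=U^{\theta_0}(x)+v,\qquad v=(U^\theta-U^{\theta_0})\big(\Pi x+R^{\rm out}(x)\big).$$
Let $x\in G$, $t\in I$ and $\theta\in P$. Then $|U_t^\theta(\Pi x)|\le2C_0$. By (3.3) and the Cauchy-Schwarz inequality, $|U^\theta_t(R^{\rm out}(x))|\le Ck^{-1/2}|R(x)|\le C$. Schwarz's lemma therefore gives $|v|\le C|\theta-\theta_0|$ on $I$.

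Set $u^0=U^{\theta_0}(x)$ and $y^0=y^{\xi_0}[u^0]=u^0+z^0$. These paths are real. We have $y^\xi[u^0+v]=y^0+v+e$, where $e$ solves the equation of Lemma 3.3 with $y=y^0$ and
$$p=(b_\xi-b_{\xi_0})(y^0)-(A_\xi-A_{\xi_0})u^0-A_\xi v .$$
We claim that $|p|\le C|\theta-\theta_0|\langle y^0\rangle^r$. This is immediate in case (b). In case (a), write $b_\xi(z)=A_\xi z+\check b_\xi(z)$ with $\check b$ bounded. Then $z^0$ is bounded, because $(z^0)'=A_{\xi_0}z^0+\check b_{\xi_0}(y^0)$. The claim follows from
$$p=(\check b_\xi-\check b_{\xi_0})(y^0)+(A_\xi-A_{\xi_0})z^0-A_\xi v .$$
By Lemma 3.3, the path $y^\xi[u^0+v]$ is holomorphic in $\theta$ for $|\theta-\theta_0|<c$, and its imaginary part is bounded by $1$.

**Step 5: conclusion.** For $|\theta-\theta_0|<\varepsilon_k$, define
$$g_{k,J}(\theta)=\int_GF\Big(y^\xi\big[U^\theta(x-S(\theta)R(x))\big]\Big)\,w_{S(\theta)}(x)\,\gamma(dx).$$
The integrand is holomorphic in $\theta$. By (3.1) and Lemma 3.2, its $L^1$ norm is at most $e^{Ck}$. So $g_{k,J}$ is holomorphic and bounded by $e^{Ck}$, uniformly in $J$. For real $\theta$, Lemma 3.2 also gives $|g_{k,J}(\theta)-\mathbb EF(y^\xi[U^\theta])|\le Ce^{-k}$.

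By Montel's theorem, $g_{k,J}$ has a subsequential limit $g_k$ as $J\to\infty$. Step 1, (3.2) and the convergence in law give $|g_k(\theta)-\mu_\theta(f)|\le Ce^{-k}$ for real $\theta$.

Lemma 3.1 now applies with $\Lambda_k=C$. Since $L(k)\le L(4n)e^{k/(4n)}$, we obtain
$$|\partial^n\mu_\theta(f)|\le C^{n+1}n!\sum_ke^{-k/2}L(k)^n\le C^{n+1}n!\,L(n)^n .$$
If $H=H_0$ is kept fixed, (3.4) holds with $\varepsilon_k=c$. The bound becomes $C^{n+1}n!$, which is analyticity in $(\xi,\sigma)$. ∎

## 4 Optimality of the Denjoy class: proof of Theorem 2.2

The obstruction to analyticity is a family of observables whose expectations decay at a rate that depends on $H$.

### 4.1 An extrapolation argument

**Lemma 4.1.** *Assume (An$_r$). Let $\psi:(0,1)\to(0,\infty)$ be $\mathcal C^1$ with $\psi'>0$. Let $(f_j)$ be a bounded sequence in $\mathcal C_b^\infty(\mathbb R^d)$ with $|f_j|\le1$. Suppose that, for large $j$ and locally uniformly in $H$,*
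$$\exp(-Cj^{\psi(H)})\le\nu_H(f_j)\le\exp(-cj^{\psi(H)}). \tag{4.1}$$
*Then the conclusions of Theorem 2.2 hold.*

*Proof.* Given $n$, set $j=\lceil n^{1/\psi(H_0)}\rceil$, $u(H)=\nu_H(f_j)$ and $\ell=A/\log n$. Consider the nodes $\mathsf h_i=H_0+\ell(1+i/n)$ for $0\le i<n$. For $n$ large, (4.1) gives
$$u(H_0)\ge e^{-Cn},\qquad0\le u(\mathsf h_i)\le\exp(-ce^{cA}n),$$
where $c$ and $C$ do not depend on $A$.

At $H_0$, the moduli of the Lagrange basis polynomials sum to at most $\sum_i\frac{(2n)^{n-1}}{i!(n-1-i)!}\le(4e)^n$. The interpolation formula with remainder yields
$$e^{-Cn}\le(4e)^n\exp(-ce^{cA}n)+\frac{(2\ell)^n}{n!}\sup_{[H_0,H_0+2\ell]}|u^{(n)}| .$$
Fix $A$ so large that the first term on the right is at most $\frac12e^{-Cn}$. Then
$$\sup_{[H_0,H_0+2\ell]}|\partial^n_H\nu_H(f_j)|\ge n!\,(c\log n)^n , \tag{4.2}$$
which proves the first conclusion.

For a rational interval $J$ and an integer $M$, let $E_{J,M}$ be the set of $f\in\mathcal C_b^\infty$ such that $|\partial_H^n\nu_H(f)|\le M^{n+1}n!$ on $J$ for all $n$. This set is closed, convex and symmetric. If it had an interior point, it would absorb the bounded sequence $(f_j)$, contradicting (4.2). By Baire's theorem, some $f$ lies in no $E_{J,M}$. For this $f$, the function $H\mapsto\nu_H(f)$ is nowhere analytic. If one of its Taylor series had a positive radius of convergence, the sum would coincide locally with the function, by Theorem 2.1 and quasi-analyticity. This is impossible. ∎

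Below, $\phi:\mathbb R_+\to[0,1]$ is smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

### 4.2 The perturbed Ornstein-Uhlenbeck process

In case (i), the first coordinate $X$ of $\bar Y$ is a fractional OU process. The other two coordinates at time $0$ form the complex variable
$$Z=\lambda\int_0^\infty e^{-t}e^{iX_{-t}}dt+N,$$
where $N$ is a rotation-invariant complex Gaussian variable independent of $X$. Since $\mathbb EN^l=0$ for $l\ge1$,
$$\mathbb EZ^j=\lambda^j\,\mathbf E\,e^{-V/2},\qquad V=\operatorname{Var}\Big(\sum_{l=1}^jX_{-t_l}\Big)=c_H^2\int_{\mathbb R}\Big|\sum_le^{i\omega t_l}\Big|^2\frac{|\omega|^{1-2H}}{1+\omega^2}d\omega .$$
Here $\mathbf E$ averages over independent standard exponential variables $t_1,\dots,t_j$. Set
$$T=j^{1/(3-2H)},\qquad\psi(H)=1+\frac1{3-2H}\in\big(\tfrac43,2\big),$$
so that $jT=j^2T^{2H-2}=j^{\psi(H)}$.

**Upper bound.** Let $\tau=1+j^{-1}\sum_lt_l$. For $|\omega|\le1/(2\tau)$, we have $|\sum_le^{i\omega t_l}|\ge j/2$. Hence $V\ge cj^2\tau^{2H-2}$. By Chernoff's bound, $\mathbf P(\tau>4T)\le2^je^{-3jT/2}\le e^{-jT/2}$. Therefore $\mathbf Ee^{-V/2}\le2\exp(-cj^{\psi(H)})$.

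**Lower bound.** On $[0,T]^j$, the density of $(t_l)$ is at least $e^{-jT}$. The variable $\int_0^TX_t\,dt=B^1_T-X_T+X_0$ has variance at most $CT^{2H}$. So the Lebesgue average of $V$ over $[0,T]^j$ is at most $Cj+Cj^2T^{2H-2}$. Jensen's inequality gives $\mathbf Ee^{-V/2}\ge\exp(-Cj^{\psi(H)})$.

**The observables.** With $z=x_2+ix_3$, take
$$f_j(x)=\operatorname{Re}\big((z/2j)^j\big)\,\phi(|z|/j).$$
These functions are bounded by $1$, and their derivatives of each order are bounded uniformly in $j$. As $Z$ has Gaussian tails, $\nu_H(f_j)=(2j)^{-j}\,\mathbb EZ^j+O(e^{-cj^2})$. Since $1<\psi<2$, this proves (4.1).

### 4.3 Superlinear drifts

In case (ii), take $\psi(H)=2+2rH$ and $f_j(x)=1-\phi(|x|/j)$. The upper bound in (4.1) is Lemma A.1. That lemma also gives $\|\bar Y_0\|_{L^p}\le C\ell_p$ for $p\ge1$, where $\ell_p=p^{1/\psi(H)}$.

Taking $L^p$ norms in $\sigma B_\delta=\bar Y_\delta-\bar Y_0-\int_0^\delta b_\xi(\bar Y_t)dt$, we get
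$$c\sqrt p\,\delta^H\le2\|\bar Y_0\|_{L^p}+C\delta\,\ell_p^{r+1}.$$
With $\delta=\epsilon\ell_p^{-r}$, this reads $2\|\bar Y_0\|_{L^p}\ge(c\epsilon^H-C\epsilon)\ell_p$. Choosing $\epsilon$ small gives $\|\bar Y_0\|_{L^p}\ge c\ell_p$. By the Paley-Zygmund inequality,
$$\mathbb P\big(|\bar Y_0|\ge\tfrac12\|\bar Y_0\|_{L^p}\big)\ge\tfrac14\big(\|\bar Y_0\|_{L^p}/\|\bar Y_0\|_{L^{2p}}\big)^{2p}\ge e^{-Cp}.$$
Taking $p=Cj^{\psi(H)}$ with $C$ large yields $\nu_H(f_j)\ge\mathbb P(|\bar Y_0|\ge2j)\ge\exp(-Cj^{\psi(H)})$. This proves (4.1) and completes the proof of Theorem 2.2. ∎

## 5 Smoothness for Lipschitz drifts

In this section we assume (Lip).

### 5.1 Two preliminary estimates

We use Girsanov's theorem for the fBm (see [17, 9]) in the following form. Let $W$ be the Brownian motion in the Mandelbrot-Van Ness representation of $B$. Adding $\int_{t_0}^\cdot u$ to $B$ on $[t_0,t_1]$ amounts to adding $\int_{t_0}^\cdot\tilde u$ to $W$. Here $\tilde u$ is a constant multiple of the Riemann-Liouville integral of $u$ of order $\frac12-H$, which is a fractional derivative if $H>\frac12$. The map $u\mapsto\tilde u$ is causal. Since $H/2>H-\frac12$,
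$$\|\tilde u\|_{L^2}\le C_{t_1-t_0}\|u\|_{\mathcal C^{H/2}}\le C_{t_1-t_0}\|u\|_\infty^{1/3}\|u\|_{\mathcal C^{3H/4}}^{2/3}. \tag{5.1}$$

**Lemma 5.1.** *For $v\in\mathbb R^{\bar d}$ with $|v|\le1$, we have $\|\mu_\theta-\mu_\theta(\cdot-v)\|_{TV}\le C|v|^{1/3}$.*

*Proof.* Take a path $\phi$ vanishing on $(-\infty,-1]$, with $\phi_{jh}=v_j$ and $\|\phi\|_{\mathcal C^2}\le C|v|$. Then $\bar Y+\phi$ is the solution associated with the noise $B+\int_{-1}^\cdot u$, where
$$u=\sigma^{-1}\big(\phi'+b_\xi(\bar Y)-b_\xi(\bar Y+\phi)\big).$$
The process $u$ is adapted. On $[-1,qh]$, it satisfies $\|u\|_\infty\le C|v|$ and $\mathbb E\|u\|^2_{\mathcal C^{3H/4}}\le C$. Up to time $qh$, the law of the shifted noise has relative entropy at most $\frac12\mathbb E\|\tilde u\|_{L^2}^2\le C|v|^{2/3}$ with respect to the original one. Pinsker's inequality concludes the proof. ∎

Consider consecutive intervals $I_1,\dots,I_N$ of lengths $\tau_1,\dots,\tau_N$. Let $\Sigma(\tau,H)$ be the covariance matrix of the increments of a scalar fBm over them. We need local nondeterminism with an explicit dependence on $N$.

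**Lemma 5.2.** *We have $\Sigma(\tau,H)\ge cN^{-(1-2H)_+}\operatorname{diag}(\tau_l^{2H})$.*

*Proof.* For $a\in\mathbb R^N$, set $Q=\sum a_l^2\tau_l^{2H}$, $\varphi=\sum a_l\mathbf 1_{I_l}$ and $\psi=\sum a_l\tau_l^{2H-1}\mathbf 1_{I_l}$. The quantity $a\cdot\Sigma a$ is a constant multiple of the squared homogeneous Sobolev norm $\|\varphi\|^2_{\dot W^{1/2-H,2}}$, and $\int\varphi\psi=Q$. By duality, it suffices to prove
$$\|\psi\|^2_{\dot W^{H-1/2,2}}\le CN^{(1-2H)_+}Q .$$

If $H\le\frac12$, use the Sobolev embedding of $L^p$ with $p=1/(1-H)$, together with
$$\|\psi\|_{L^p}^2=\Big(\sum_l|a_l\tau_l^H|^p\Big)^{2/p}\le N^{1-2H}Q .$$
If $H>\frac12$, the Gagliardo formula bounds the squared norm by
$$C(2H-1)\sum_la_l^2\tau_l^{4H-2}\int_{I_l}\int_{I_l^c}|t-s|^{-2H}ds\,dt\le CQ .$$
In both cases the constants stay bounded as $H\to\frac12$. ∎

### 5.2 Expansion in the drift

Fix $|f|\le1$ and $k\ge1$. Let $\tilde f$ be a mollification of $f$ at scale $e^{-3k}$. Let $\tilde b_\xi$ be a mollification of $b_\xi$ at scale $e^{-4k}$, multiplied by a smooth cut-off equal to $1$ on $\{|x|\le k\}$ and to $0$ on $\{|x|\ge2k\}$. Then $|\tilde b_\xi|\le Ck$, also for complex $\xi$.

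Set $T=1+4k/\beta$ and $s_j=T+jh$. For a path $y$, write $F(y)=\tilde f(y_{s_0},\dots,y_{s_q})$. Let $X=\sigma B$, and let $Y^\lambda$ solve $Y^\lambda=X+\lambda\int_0^\cdot\tilde b_\xi(Y^\lambda)$.

Until $Y^1$ leaves the ball of radius $k$, contraction gives $|Y_t^1-\bar Y_t|\le e^{-\beta t}|\bar Y_0|+Ce^{-4k}$. By Lemma A.1, it leaves this ball before time $s_q$ with probability at most $Ce^{-k}$. The function $\tilde f$ is $Ce^{3k}$-Lipschitz. Together with Lemma 5.1, this gives
$$|\mu_\theta(f)-\mathbb EF(Y^1)|\le Ce^{-k}. \tag{5.2}$$

Apply (5.1) to $u=\sigma^{-1}\tilde b_\xi(X)$. We get $\|\tilde u\|^2_{L^2}\le C_k(1+\|B\|_{\mathcal C^{3H/4}}^{4/3})$, which has exponential moments of all orders by Fernique's theorem. Girsanov's formula then shows that $\lambda\mapsto\mathbb EF(Y^\lambda)$ extends to an entire function.

To compute its Taylor coefficients, let $\mathcal D_t$ differentiate a functional of a path $y$ in the direction $\tilde b_\xi(y_t)\mathbf 1_{(t,\infty)}$. Set $X^{[t]}=X+\lambda\int_0^{\cdot\wedge t}\tilde b_\xi(Y^\lambda)$. Every smooth cylindrical functional $F'$ satisfies $\frac d{dt}F'(X^{[t]})=\lambda\mathcal D_tF'(X^{[t]})$. Iterating $n$ times leaves a remainder which is $O(\lambda^n)$ uniformly in the path. Hence
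$$\mathbb EF(Y^1)=\sum_{n\ge0}\mathcal I_n(\theta),\qquad\mathcal I_n(\theta)=\int_{0<t_1<\dots<t_n<s_q}\mathbb E\big[\mathcal D_{t_1}\cdots\mathcal D_{t_n}F(X)\big]dt . \tag{5.3}$$

**Lemma 5.3.** *For every $\theta_0\in\mathcal O$, the function $\mathcal I_n$ extends holomorphically to $|\theta-\theta_0|<c(n+k)^{-3}$, where $|\mathcal I_n|\le C(Ck^2)^n(n!)^{-c}$.*

*Proof.* **Step 1: integration by parts.** The points $s_j$ cut $[0,s_q]$ into $q+1$ *segments*. Together with the $t_i$, they cut it into $N=n+q+1$ *gaps*, of lengths $\tau_1,\dots,\tau_N$. Fix the number of $t_i$ in each segment; there are at most $2^N$ choices.

Let $x_l\in\mathbb R^d$ be the increment of $X$ over the $l$-th gap, and let $l_i$ be the gap that starts at $t_i$. Then $\mathcal D_{t_i}=\tilde b_\xi(X_{t_i})\cdot\nabla_{x_{l_i}}$, and $X_{t_1},\dots,X_{t_i}$ do not depend on $x_{l_i}$. Integrate by parts successively in $x_{l_1},\dots,x_{l_n}$. The expectation in (5.3) becomes a sum of $d^n$ terms of the form
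$$\int_{\mathbb R^{dN}}\Phi_\xi(x)\,\partial_1\cdots\partial_n\,\mathsf p_{\Sigma(\tau,H)\otimes\sigma\sigma^\top}(x)\,dx . \tag{5.4}$$
Here $\mathsf p_{\mathsf C}$ is the centred Gaussian density with covariance $\mathsf C$, and $\partial_i$ is the derivative in one coordinate of $x_{l_i}$. The function $\Phi_\xi$ does not depend on $(\tau,\sigma,H)$. It is holomorphic in $\xi$ and bounded by $(Ck)^n$.

**Step 2: a change of time variables.** Set $p=H_0/H$. In a segment of length $\ell\in\{T,h\}$ containing $m+1$ gaps, write
$$\tau_l=\ell\,\frac{u_l^p}{\sum_{l'}u_{l'}^p},\qquad\tau^0_l=\ell u_l,$$
where $u$ ranges over the unit simplex. For real $H$, the map $\tau^0\mapsto\tau$ is a bijection with Jacobian $p^m\prod_l(\tau_l/\tau^0_l)$. Indeed, it multiplies the logarithms of the ratios of the gaps by $p$, and in these coordinates $d\tau/\prod_l\tau_l$ is a multiple of Lebesgue measure.

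Now fix $u$ and let $H$ be complex, with $|H-H_0|<c/(n+k)$. Let $w$ be any sum of consecutive $\tau_l$, and $w^0$ the corresponding sum of the $\tau_l^0$. Using $|s^p-s|\le C|p-1|$ for $s\in(0,1]$, we find
$$w=(w^0)^p\varrho,\qquad|\varrho-1|\le C(N+\log T)|p-1|\le\tfrac1{10}.$$
So $w^{2H}$ has the holomorphic continuation $(w^0)^{2H_0}\varrho^{2H}$. This defines the continuation of $\Sigma=\Sigma(\tau,H)$. We claim that
$$|\Sigma_{ll'}|\le C(\tau^0_l\tau^0_{l'})^{H_0}. \tag{5.5}$$

This is clear for $l=l'$. Otherwise, call the two gaps $x$ and $y$, with $x^0\le y^0$, and let $z$ be the sum of the gaps between them. Then
$$2\Sigma_{ll'}=(x+z+y)^{2H}-(z+y)^{2H}-(x+z)^{2H}+z^{2H}.$$
Let $c_2$ be a small constant, and let $w\in\{z,z+y\}$.

- If $x^0\le c_2w^0$, then $|x/w|\le2(x^0/w^0)^{H_0}\le\frac14$, because $\operatorname{Re}p\ge H_0$. By continuation from real $H$, we have $(w+x)^{2H}=w^{2H}(1+x/w)^{2H}$ with the principal branch. Hence $|(w+x)^{2H}-w^{2H}|\le C(x^0w^0)^{H_0}$.
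- If $x^0>c_2w^0$, the same difference is at most $C(x^0)^{2H_0}$.

These two bounds prove (5.5) when $y^0>c_2z^0$. When $y^0\le c_2z^0$, we factor $z^{2H}$ out of all four terms in the same way. This gives $|\Sigma_{ll'}|\le C|z^{2H}|\,|x/z|\,|y/z|$, and (5.5) follows again.

**Step 3: the complex Gaussian density.** Let
$$\mathsf C(\theta)=\big(\Sigma_{ll'}/(\tau_l^0\tau_{l'}^0)^{H_0}\big)_{l,l'}\otimes\sigma\sigma^\top .$$
By Lemma 5.2, $\mathsf C(\theta_0)\ge4\epsilon\,\mathrm{Id}$ with $\epsilon=cN^{-(1-2H_0)_+}$. By (5.5), $\|\mathsf C(\theta)\|\le CN$ for $|\theta-\theta_0|<c/(n+k)$. Schwarz's lemma then gives $\|\mathsf C(\theta)-\mathsf C(\theta_0)\|\le\epsilon$ for $|\theta-\theta_0|<c(n+k)^{-3}$.

On this ball, set $Q=\mathsf C(\theta_0)-\epsilon\,\mathrm{Id}$. Then $\mathsf C(\theta)-\epsilon\,\mathrm{Id}=Q^{1/2}(\mathrm{Id}+E)Q^{1/2}$ with $\|E\|\le\frac13$. We have $\operatorname{Re}\big((\mathrm{Id}+E)^{-1}\big)\ge\frac12\mathrm{Id}$ and $|\det(\mathrm{Id}+E)|\ge(2/3)^{dN}$. So $\mathsf p_{\mathsf C(\theta)-\epsilon\mathrm{Id}}$ is holomorphic in $\theta$, with $L^1$ norm at most $C^N$.

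Write $\mathsf p_{\mathsf C(\theta)}=\mathsf p_{\mathsf C(\theta)-\epsilon\mathrm{Id}}*\mathsf p_{\epsilon\mathrm{Id}}$. The $n$ derivatives act on distinct coordinates, and we place them on the second factor. Undoing the normalisation, we get
$$\|\partial_1\cdots\partial_n\mathsf p_{\Sigma\otimes\sigma\sigma^\top}\|_{L^1}\le C^N\epsilon^{-n/2}\prod_i(\tau^0_{l_i})^{-H_0}\le C^N(n!)^{(\frac12-H_0)_+}\prod_lu_l^{-H_0}.$$

**Step 4: integration in time.** Let $\eta=\frac12\min(1-H_0,\frac12)$; we may assume that $|p-1|\le\eta$. The product of the Jacobians of Step 2 is bounded by $C^N\prod_lu_l^{-\eta}$. In each segment, Dirichlet's formula gives
$$\int\prod_lu_l^{-H_0-\eta}\,d\tau^0=\ell^m\frac{\Gamma(1-H_0-\eta)^{m+1}}{\Gamma((m+1)(1-H_0-\eta))}\le\frac{C(Ck)^m}{(m!)^{1-H_0-\eta}} .$$
The product of the $m!$ over the segments is at least $n!/(q+1)^n$. Moreover, $1-H_0-\eta-(\frac12-H_0)_+=\eta$. Inserting these bounds in (5.4) gives $|\mathcal I_n|\le C(Ck^2)^n(n!)^{-\eta}$. The same integrable majorant shows that $\mathcal I_n$ is holomorphic. ∎

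### 5.3 Proof of Theorem 2.3

Take $n_k=\lceil Ck^C\rceil$ with $C$ large, and set $g_k=\sum_{n\le n_k}\mathcal I_n$. Lemma 5.3, applied at each real point, gives $\sum_{n>n_k}|\mathcal I_n(\theta)|\le Ce^{-k}$ for real $\theta$. By (5.2) and (5.3), $|g_k(\theta)-\mu_\theta(f)|\le Ce^{-k}$.

Around each $\theta_0$, the function $g_k$ is holomorphic on a ball of radius $cn_k^{-3}$, and is bounded there by $\exp(Ck^C)$. So Lemma 3.1 applies with $\delta_k\ge ck^{-s'}$ for some $s'$. Since $\sum_ke^{-k/2}k^{s'n}\le C^{n+1}(n!)^{s'}$, the theorem holds with $s=1+s'$. ∎

## 6 Application to identifiability

### 6.1 Proof of Corollary 2.4

The sequence $L(n)^n$ is logarithmically convex, and $\mathcal Q$ is quasi-analytic and stable under differentiation. The following published results therefore apply.

1. The restrictions of functions of $\mathcal Q$ to compact boxes generate a polynomially bounded o-minimal expansion of the real field [21]. In particular, a definable set with empty interior is Lebesgue-null, and it is finite in dimension one.
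2. In such a structure, let $\Phi$ and $\Psi$ be continuous definable functions on a compact set, with $\{\Phi=0\}\subset\{\Psi=0\}$. Then $|\Psi|^N\le C|\Phi|$ for some $N$ and $C$ [6, Section 4].
3. A decreasing sequence of zero sets of functions of $\mathcal Q$ is eventually constant on each compact set [2, Theorem 6.1].

By Theorem 2.1 and Leibniz's rule, the function $\Phi_q(\theta,\theta')=d_{CF}(\mu_\theta,\mu_{\theta'})^2$ belongs to $\mathcal Q$ on $\mathcal O\times\mathcal O$. For (i), apply the second result on $\Theta$ to $\Phi_q(\cdot,\theta_0)$ and $\operatorname{dist}(\cdot,\Theta_0)$. We may assume that $N\ge2$, and we take $\alpha=4/N$. For (iii), apply the third result to the sets $\{\Phi_q=0\}$, which decrease with $q$.

For (ii), let $\mathcal G(\theta)$ be the Gram determinant of the first partial derivatives of $\hat\mu_\theta$, for the real inner product that defines $d_{CF}$. It belongs to $\mathcal Q$.

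Suppose that $\mathcal G$ vanishes identically on $\Theta$. Near an interior point where the differential of $\theta\mapsto\hat\mu_\theta$ has maximal rank, its kernel contains a smooth non-vanishing vector field. Then $\mu_\theta$ is constant along an integral curve of this field, which contradicts $\mathbf{I_w}$.

By quasi-analyticity, $\{\mathcal G=0\}\cap\Theta$ therefore has empty interior, and the first result applies to it. If $\mathcal G(\theta_0)\ne0$, Taylor's formula gives $d_{CF}(\mu_\theta,\mu_{\theta_0})\ge c|\theta-\theta_0|$ near $\theta_0$. Compactness and $\mathbf{I_w}$ extend this inequality to $\Theta$. ∎

### 6.2 Proof of Proposition 2.6

The model satisfies (An$_0$)(a), and its parameter set is connected. As in Section 6.1, it is enough to find one point where $\mathcal G\ne0$.

We use the following fact twice. If a smooth map is uniformly close enough to a diffeomorphism on a closed ball, then its image has non-empty interior, by Brouwer's theorem. By Sard's theorem, its Jacobian is then non-zero somewhere.

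Let $\bar U$ be the stationary fractional OU process. Set $V_0=\mathbb E\bar U_0^2$ and $V_j=\mathbb E(\bar U_{jh}-\bar U_0)^2$ for $j=1,2$. These functions are analytic in $\theta$ by the spectral formula. Since $\bar U_t-\bar U_0-\sigma B_t=-\xi\int_0^t\bar U_s\,ds$, we have, as $\xi\to0$,
$$V_0=\sigma^2H\Gamma(2H)\xi^{-2H},\qquad V_j=\sigma^2(jh)^{2H}+O(\xi^{1-H}).$$
Solving these three relations without their error terms recovers $(\log\xi,\sigma,H)$ from $(V_0,V_1,V_2)$, up to an error $O(\xi^{1-H}|\log\xi|)$. So the Jacobian of $(V_0,V_1,V_2)$ is not identically zero. By analyticity, it is non-zero at some point $(\xi_1,\sigma_1,H_1)$ with $\xi_1>\sup g'$.

Now run the nonlinear equation with parameter $(\xi,M\sigma,H)$, where $M$ is large and $(\xi,\sigma,H)$ is close to that point. Its stationary solution differs from the corresponding OU process by at most $\sup|g|/\xi$. Hence, as $M\to\infty$,
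$$\Big(\mathbb E\cos\frac{\bar Y_0}M,\ \mathbb E\cos\frac{\bar Y_h-\bar Y_0}M,\ \mathbb E\cos\frac{\bar Y_{2h}-\bar Y_0}M\Big)\longrightarrow\big(e^{-V_0/2},e^{-V_1/2},e^{-V_2/2}\big)(\xi,\sigma,H),$$
uniformly near $(\xi_1,\sigma_1,H_1)$. The limit is a local diffeomorphism. So for $M$ large, the left-hand side has a non-zero Jacobian somewhere. At the corresponding parameter, the differential of $\theta\mapsto\mu_\theta$ is injective, and $\mathcal G\ne0$. ∎

## A Tails of the stationary solution

**Lemma A.1.** *Assume (An$_r$), or assume (Lip) and set $r=0$. Then for all $\ell\ge1$,*
$$\mathbb P\Big(\sup_{t\in[0,1]}|\bar Y_t|>\ell\Big)\le C\exp(-c\,\ell^{2+2rH}).$$

*Proof.* As in [9], we compare with an OU process, but we adapt its rate to $\ell$. Let $\delta=\ell^{-r}$, and let $U$ be the stationary solution of $dU=-\delta^{-1}U\,dt+\sigma\,dB$. By self-similarity, the law of $(\delta^{-H}U_{\delta s})_{s\in\mathbb R}$ does not depend on $\delta$. By Fernique's theorem,
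$$N=\sup_{s\in\mathbb R}\frac{\delta^{-H}|U_{\delta s}|}{1+|s|}$$
has Gaussian tails.

Let $Y$ solve (1.1) with $Y_{t_0}=U_{t_0}$, and set $Z=Y-U$. Then $Z'=b_\xi(Z+U)+\ell^rU$. We have $(b_\xi(z+u)-b_\xi(u))\cdot z\le-c|z|^{r+2}$, because $|u+sz|\ge|z|/4$ for a set of $s\in[0,1]$ of measure at least $\frac12$. We also have $|z|^{r+1}\ge\ell^r(|z|-\ell)$. Therefore
$$\tfrac d{dt}|Z|\le-c\,\ell^r(|Z|-\ell)+C\langle U\rangle^{r+1}+\ell^r|U| .$$
Apply Grönwall's lemma and let $t_0\to-\infty$. This gives
$$|\bar Y_t-U_t|\le\ell+C\int_0^\infty e^{-cs}\big(\ell^{-r}\langle U_{t-\delta s}\rangle^{r+1}+|U_{t-\delta s}|\big)ds .$$
On the event $\{\delta^HN\le\ell\}$, it follows that $\sup_{[0,\delta]}|\bar Y|\le C\ell$. The complementary event is $\{N>\ell^{1+rH}\}$, which has probability at most $C\exp(-c\,\ell^{2+2rH})$. To conclude, cover $[0,1]$ by $\lceil\ell^r\rceil$ intervals of length $\delta$, use stationarity, and rescale $\ell$. ∎

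## References

[1] D. Baños, T. Nilssen and F. Proske. Strong existence and higher order Fréchet differentiability of stochastic flows of fractional Brownian motion driven SDEs with singular drift. *J. Dynam. Differential Equations* 32, 2020.

[2] E. Bierstone and P. D. Milman. Resolution of singularities in Denjoy-Carleman classes. *Selecta Math.* 10, 2004. arXiv:math/0108204.

[3] P. Cheridito, H. Kawaguchi and M. Maejima. Fractional Ornstein-Uhlenbeck processes. *Electron. J. Probab.* 8, 2003.

[4] A. M. Davie. Uniqueness of solutions of stochastic differential equations. *Int. Math. Res. Not.*, 2007.

[5] F. C. De Vecchi, L. M. Giordano, D. Morale and S. Ugolini. A note on the continuity in the Hurst index of the solution of rough differential equations driven by a fractional Brownian motion. arXiv:2002.05281.

[6] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84, 1996.

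[7] E. M. Dyn'kin. The pseudoanalytic extension. *J. Anal. Math.* 60, 1993.

[8] M. J. Garrido-Atienza, P. E. Kloeden and A. Neuenkirch. Discretization of stationary solutions of stochastic systems driven by fractional Brownian motion. *Appl. Math. Optim.* 60, 2009.

[9] M. Hairer. Ergodicity of stochastic differential equations driven by fractional Brownian motion. *Ann. Probab.* 33, 2005.

[10] E. M. Haress and Y. Hu. Estimation of all parameters in the fractional Ornstein-Uhlenbeck model under discrete observations. *Stat. Inference Stoch. Process.* 24, 2021.

[11] E. M. Haress and A. Richard. Estimation of several parameters in discretely-observed Stochastic Differential Equations with additive fractional noise. arXiv:2306.16272.

[12] E. M. Haress and A. Richard. Long time Hurst regularity of fractional SDEs and their ergodic means. arXiv:2206.06648.

[13] M. Jolis and N. Viles. Continuity with respect to the Hurst parameter of the laws of the multiple fractional integrals. *Stochastic Process. Appl.* 117, 2007.

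[14] S. Koch and A. Neuenkirch. The Mandelbrot-van Ness fractional Brownian motion is infinitely differentiable with respect to its Hurst parameter. *Discrete Contin. Dyn. Syst. Ser. B* 24, 2019.

[15] A. P. Kwossek, A. Neuenkirch and D. J. Prömel. Stochastic differential equations driven by fractional Brownian motion: dependence on the Hurst parameter. arXiv:2504.04860.

[16] B. Maurey. Some deviation inequalities. *Geom. Funct. Anal.* 1, 1991.

[17] D. Nualart and Y. Ouknine. Regularization of differential equations by fractional noise. *Stochastic Process. Appl.* 102, 2002.

[18] F. Panloup, S. Tindel and M. Varvenne. A general drift estimation procedure for stochastic differential equations with additive fractional noise. *Electron. J. Stat.* 14, 2020.

[19] R. Ramer. On nonlinear transformations of Gaussian measures. *J. Funct. Anal.* 15, 1974.

[20] A. Richard and D. Talay. Lipschitz continuity in the Hurst parameter of functionals of stochastic differential equations driven by a fractional Brownian motion. arXiv:1605.03475.

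[21] J.-P. Rolin, P. Speissegger and A. J. Wilkie. Quasianalytic Denjoy-Carleman classes and o-minimality. *J. Amer. Math. Soc.* 16, 2003.

[22] T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* 48, 2014.

[23] K. J. Wiese, S. N. Majumdar and A. Rosso. Perturbation theory for fractional Brownian motion in presence of absorbing boundaries. *Phys. Rev. E* 83, 2011.
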